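\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}

\title{Hiding the Reference Sum: A Short Proof of the Exact Confidence
of Sign-Perturbed Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cs\'aji, Campi and Weyer that a
Sign-Perturbed Sums (SPS) region covers the true parameter of a linear
regression with exactly the prescribed probability, provided that the noise
terms are independent and symmetric. We use the permutation with which SPS
breaks ties to arrange the perturbed noise sequences as the rows of a matrix.
Pairing each sign vector with its negative shows that this matrix is
independent of the permutation. Coverage is then the event that a uniform index
falls in an independent set of known size. The proof takes two paragraphs and
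needs no lemmas, no extra randomization, no exchangeability argument and no
separate treatment of ties. We also derive the star convexity of the regions
from the triangle inequality.
\end{abstract}

\begin{IEEEkeywords}
system identification, sign-perturbed sums, exact confidence regions,
randomization tests.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{onfidence} regions describe how far a model fitted to noisy
data can be trusted. The usual ellipsoids around the Least-Squares (LS)
estimate are justified either by Gaussian noise or by a limit theorem, so their
true confidence is unknown when the record is short and the noise law is
unspecified. The {\em Sign-Perturbed Sums} (SPS) method of Cs\'aji, Campi and
Weyer \cite{CCW} avoids this difficulty. Their main theorem says that, for
independent and symmetric noise, the SPS region has {\em exactly} its nominal
confidence at every sample size.

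The proof in \cite{CCW} conditions on the noise magnitudes and relies on three
lemmas. Later extensions of SPS follow the same scheme \cite{KVS,Care,SC}. The
theorem can also be reached through the theory of randomization tests
\cite{Hoeffding,Dwass}, where the shortest arguments known to us are those of
Hemerik and Goeman \cite{HG} and of Ramdas {\em et al.} \cite{RBCT}. However,
all these routes need a distributional fact about products of random
transformations, and then a further argument about ties to obtain an equality.

Here the tie-breaking rule is the starting point of the proof. We borrow the
idea of placing the observed data at a random position among simulated copies.
This idea underlies the serial test of Besag and Clifford \cite{BC}, its
permuted version \cite{BJ,Howes}, and the ``{\em lineup}'' of Buja {\em et al.}
\cite{Buja}. Our observation is that the SPS tie-breaker already provides such
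a position, and that a one-line identity shows the position to be hidden.

This paper contributes the following:
\begin{enumerate}
\item A two-paragraph proof of the exact confidence theorem under its original
assumptions.
\item As a by-product, a weaker requirement on the tie-breaking permutation:
only one of its values has to be uniformly distributed.
\item A short proof of the other theorem of \cite{CCW}, on star convexity.
\end{enumerate}

Section \ref{sec-setting} fixes the model and Section \ref{sec-sps} recalls SPS.
Section \ref{sec-results} states the results and compares the proof with
earlier ones, and Section \ref{sec-conclusion} concludes. The proofs are in the
two appendices.

\section{Problem Setting}
\label{sec-setting}

The setting is that of \cite{CCW}.

\subsection{Data Generation}
We observe the real-valued outputs
\[
Y_t \,=\, \varphi_t^\mathrm{T}\theta^* + N_t, \qquad t=1,\dots,n,
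\]
with known deterministic regressors $\varphi_t\in\mathbb{R}^d$, an unknown
parameter $\theta^*\in\mathbb{R}^d$, and noise terms $N_t$.

\subsection{Basic Assumptions}
\begin{enumerate}[label=A\arabic*]
\item\label{A1} {\em (noise): $N_1,\dots,N_n$ are independent, and $N_t$ has the
same law as $-N_t$ for every $t$.}
\item\label{A2} {\em (regressors): The matrix
$R_n\triangleq\frac1n\sum_{t=1}^n\varphi_t\varphi_t^\mathrm{T}$ is invertible.}
\end{enumerate}
The noise laws may vary with $t$, have atoms, and lack moments. Under \ref{A2}
the LS estimate is
$\hat\theta_n\triangleq R_n^{-1}\frac1n\sum_{t=1}^n\varphi_tY_t$.

\section{The Sign-Perturbed Sums (SPS) Method}
\label{sec-sps}

We first explain the idea of the proof and then give the formal construction.

\subsection{Intuitive Idea}
At the true parameter, SPS compares the noise sequence with $m-1$ copies whose
signs have been flipped at random. Each of the $m$ sequences receives a score
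and a random label that settles ties. The parameter is rejected if the
unperturbed sequence is among the top $q$.

Write the sequences as the rows of a matrix, {\em in the order of their labels}.
The top $q$ rows can now be read off the matrix alone, since ties are settled by
row number. On the other hand, the matrix does not reveal which row is the
unperturbed one. For example, if $m=2$, column $t$ is
\[
N_t\begin{bmatrix}1\\ \pm1\end{bmatrix}
\qquad\text{or}\qquad
N_t\begin{bmatrix}\pm1\\ 1\end{bmatrix},
\]
according to whether the unperturbed row comes first or second. With the plus
sign the two vectors coincide. With the minus sign they are opposite, and so
have the same law. The unperturbed row is therefore among the top $q$ only by
chance, that is, with probability $q/m$.

\subsection{Confidence Region Construction}
Fix integers $m>q>0$, and put $p\triangleq1-q/m$ and
$\mathcal{I}\triangleq\{0,\dots,m-1\}$. Let $R_n^{-1/2}$ be the inverse of a
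square matrix $R_n^{1/2}$ with $R_n^{1/2}(R_n^{1/2})^\mathrm{T}=R_n$, and let
$\|\cdot\|$ be the Euclidean norm. The region of \cite{CCW} is built as follows.
\begin{enumerate}
\item Put $\alpha_{0,t}\triangleq1$ for all $t$. Draw signs $\alpha_{i,t}$,
$1\le i\le m-1$, $1\le t\le n$, uniformly from $\{-1,1\}$, and a permutation
$\pi$ of $\mathcal{I}$ uniformly. All draws are mutually independent and
independent of the noise.
\item For $\theta\in\mathbb{R}^d$ and $i\in\mathcal{I}$, form
\[
S_i(\theta)\,\triangleq\,R_n^{-1/2}\,\frac1n\sum_{t=1}^n
\alpha_{i,t}\,\varphi_t\,(Y_t-\varphi_t^\mathrm{T}\theta).
\]
The sum $S_0$ is called the {\em reference sum}.
\item Sort the $m$ distinct pairs $(\|S_i(\theta)\|^2,\pi(i))$ in increasing
lexicographic order. This is the order denoted by $\succ_\pi$ in \cite{CCW}. Let
$\mathcal{R}(\theta)\in\{1,\dots,m\}$ be the rank of the pair with $i=0$.
\end{enumerate}
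The {\em SPS region} is
\[
\widehat\Theta_n\,\triangleq\,
\{\,\theta\in\mathbb{R}^d:\mathcal{R}(\theta)\le m-q\,\}.
\]

\section{Theoretical Results}
\label{sec-results}

\subsection{Exact Confidence}
The following is Theorem 1 of \cite{CCW}.
\medskip
\begin{theorem}\label{thm-exact}
{\em If \ref{A1} and \ref{A2} hold, then}
\[
\mathbb{P}\big(\theta^*\in\widehat\Theta_n\big)\,=\,1-\frac qm\,=\,p.
\]
\end{theorem}
\medskip
The complete proof is in Appendix \ref{app-exact}. It uses no property of the
norm other than measurability, so any norm may be substituted.

The proof also gives the ``{\em uniform ordering}'' of all $m$ sums established
in \cite{CCW}. Indeed, if $\rho(j)$ is the rank of row $j$ of the matrix $V$ in
Appendix \ref{app-exact}, then the rank of sum $i$ at $\theta^*$ is
$\rho(\pi(i))$. Since $\rho$ is independent of $\pi$, the $m!$ possible values
of $\rho\circ\pi$ are equally likely.

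\subsection{Star Convexity}
The second result is deterministic. Its last assertion is Theorem 2 of
\cite{CCW}.
\medskip
\begin{theorem}\label{thm-star}
{\em If \ref{A2} holds, then for all $\theta\in\mathbb{R}^d$ and
$\beta\in[0,1]$,
\[
\mathcal{R}\big(\beta\theta+(1-\beta)\hat\theta_n\big)\,\le\,\mathcal{R}(\theta).
\]
Hence $\widehat\Theta_n$ is star convex about $\hat\theta_n$: it contains the
segment from any of its points to $\hat\theta_n$.}
\end{theorem}
\medskip
The proof is in Appendix \ref{app-star}. One triangle inequality takes the place
of the Schur complements, the separate study of strict sublevel sets, and the
union of intersections in \cite{CCW}. The underlying projection bound appears,
for permuted residuals, in \cite{KVS}. The triangle inequality is used in
\cite{Zinovev} for a related task, an outer approximation of sign-flip regions
for a mean.

\subsection{More General Algorithms}
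Appendix \ref{app-exact} uses the law of $\pi$ only through the uniformity of
$\pi(0)$. Theorem \ref{thm-exact} therefore holds for every random permutation
that is independent of the noise and the signs and has $\pi(0)$ uniform. An
example is the cyclic shift $\pi(i)=(i+J)\bmod m$ with $J$ uniform on
$\mathcal{I}$. Uniformity of $\pi(0)$ is also necessary if the theorem is to
hold for all $q$, because zero noise gives $\mathcal{R}(\theta^*)=\pi(0)+1$.

In Block SPS \cite{CCW}, the signs are held constant over blocks of time
instants. The same proof applies with blocks of columns in place of columns.
In \eqref{eq-key}, $N_te$ becomes $e\,w^\mathrm{T}$, where $w$ is the noise vector
of the block, which has the same law as $-w$.

Finally, suppose that \ref{A1} and \ref{A2} hold only conditionally, for example
given random regressors or given the noise magnitudes, and that the signs and
$\pi$ are drawn independently of the regressors and the noise. Then Theorem
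\ref{thm-exact} applies conditionally, and averaging again gives $p$.

\subsection{Comparison to Earlier Proofs}
The original proof \cite{CCW} splits $N_t$ into sign and magnitude. Its three
lemmas show that products of random signs are again independent signs, that
i.i.d.\ variables are uniformly ordered when ties are broken by $\pi$, and that
the conditioning on the magnitudes can be removed. If $N_t$ has an atom at zero,
a random sign must also be assigned to zero, as is done in \cite{Care}. None of
these steps occurs in Appendix \ref{app-exact}.

Hemerik and Goeman \cite[Theorem 2]{HG} compose all the sampled transformations
with the inverse of a randomly chosen one. This yields a bound on the level.
Equality takes a second computation, for a test randomized at the boundary
\cite[Proposition 3]{HG}, whose rule must then be matched with that of SPS.

The shortest earlier route we know is the exchangeability argument of
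\cite[Sections 2.2 and 2.5]{RBCT}, which is stated there for permutations and
gives an inequality. Adapted to signs and completed to give Theorem
\ref{thm-exact}, it has these steps, with products of vectors taken entrywise.
\begin{enumerate}[label=(\alph*)]
\item Draw an extra uniform sign vector $\sigma$, and replace the noise vector
$N$ by $\sigma N$, which has the same law.
\item Show that $\sigma,\sigma\alpha_1,\dots,\sigma\alpha_{m-1}$ are i.i.d.
\item Condition on $N$ to deduce that the $m$ scores are exchangeable.
\item Show that they remain exchangeable when paired with the labels $\pi(i)$.
\item Show that each of $m$ distinct exchangeable objects has a uniform rank.
\end{enumerate}
These steps are easy, but they retain the content of the lemmas of \cite{CCW}:
(b) is the lemma on products of signs, (c) involves removing a conditioning, and
(d) and (e) amount to the ordering lemma. In our proof the single identity
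\eqref{eq-key} takes the place of (a)--(c), and no two random signs are ever
multiplied. Steps (d) and (e) reduce to the fact that a uniform index lies in a
given set of size $m-q$ with probability $(m-q)/m$. The saving comes from using
the structure of SPS, whereas the arguments of \cite{HG,RBCT} also cover other
groups of transformations.

The closest precedent for our independence statement is
\cite[Lemma 3.6]{Howes}, on the permuted serial test. There a permutation is
introduced in order to generate the sample, independence follows from time
reversal of a Markov chain, and a bound on the level is deduced through
exchangeability. To our knowledge, the use of the tie-breaker in this role,
together with \eqref{eq-key}, is new.

\section{Summary and Conclusion}
\label{sec-conclusion}
The exactness of SPS rests on two facts about the matrix of perturbed noise
sequences listed in tie-breaking order. The matrix {\em determines} which $m-q$
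rows are accepted, and it is {\em independent} of the position of the reference
row. This gives the main theorem of \cite{CCW} at full strength and shows that
one uniform index suffices to break ties. Star convexity holds because, on the
way to the LS estimate, no perturbed sum decreases in norm faster than the
reference sum.

\begin{thebibliography}{99}

\bibitem{CCW}
B.~Cs. Cs\'aji, M.~C. Campi, and E.~Weyer, ``Sign-perturbed sums: A new system
identification approach for constructing exact non-asymptotic confidence regions
in linear regression models,'' \emph{IEEE Transactions on Signal Processing},
vol.~63, no.~1, pp. 169--181, 2015. arXiv:1807.08216.

\bibitem{KVS}
S.~Kolumb\'an, I.~Vajk, and J.~Schoukens, ``Perturbed datasets methods for
hypothesis testing and structure of corresponding confidence sets,''
\emph{Automatica}, vol.~51, 2015. arXiv:1412.2352.

\bibitem{Care}
A.~Car\`e, E.~Weyer, B.~Cs. Cs\'aji, and M.~C. Campi, ``Signed-perturbed sums
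estimation of ARX systems: Exact coverage and strong consistency,'' \emph{SIAM
Journal on Control and Optimization}, vol.~63, no.~3, pp. 1902--1928, 2025.
Extended version: arXiv:2402.11528.

\bibitem{SC}
S.~Szentp\'eteri and B.~Cs. Cs\'aji, ``Distribution-free confidence ellipsoids
for ridge regression with PAC bounds,'' arXiv:2601.13436, 2026.

\bibitem{Hoeffding}
W.~Hoeffding, ``The large-sample power of tests based on permutations of
observations,'' \emph{Annals of Mathematical Statistics}, vol.~23,
pp. 169--192, 1952.

\bibitem{Dwass}
M.~Dwass, ``Modified randomization tests for nonparametric hypotheses,''
\emph{Annals of Mathematical Statistics}, vol.~28, pp. 181--187, 1957.

\bibitem{HG}
J.~Hemerik and J.~Goeman, ``Exact testing with random permutations,''
\emph{TEST}, vol.~27, no.~4, pp. 811--825, 2018. Numbering as in
arXiv:1411.7565.

\bibitem{RBCT}
A.~Ramdas, R.~F. Barber, E.~J. Cand\`es, and R.~J. Tibshirani, ``Permutation
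tests using arbitrary permutation distributions,'' \emph{Sankhy\=a A}, 2023.
Numbering as in arXiv:2204.13581.

\bibitem{BC}
J.~Besag and P.~Clifford, ``Generalized Monte Carlo significance tests,''
\emph{Biometrika}, vol.~76, no.~4, pp. 633--642, 1989.

\bibitem{BJ}
R.~F. Barber and L.~Janson, ``Testing goodness-of-fit and conditional
independence with approximate co-sufficient sampling,'' \emph{Annals of
Statistics}, vol.~50, no.~5, 2022.

\bibitem{Howes}
M.~Howes, ``Markov chain Monte Carlo significance tests,'' arXiv:2310.04924,
2023.

\bibitem{Buja}
A.~Buja, D.~Cook, H.~Hofmann, M.~Lawrence, E.-K. Lee, D.~F. Swayne, and
H.~Wickham, ``Statistical inference for exploratory data analysis and model
diagnostics,'' \emph{Philosophical Transactions of the Royal Society A},
vol.~367, pp. 4361--4383, 2009.

\bibitem{Zinovev}
R.~Zinovev, ``Confidence regions for a mean from sign-flipped residuals,''
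arXiv:2611.40514, 2026.

\end{thebibliography}

\appendices

\section{Proof of Theorem \ref{thm-exact}: Exact Confidence}
\label{app-exact}

Define the $m\times n$ matrix $V$, with rows indexed by $\mathcal{I}$, by
\[
V_{\pi(i),t}\,\triangleq\,\alpha_{i,t}\,N_t .
\]
Given $\pi$, its columns $V_1,\dots,V_n$ are independent, and $V_t$ is $N_t$
times an independent vector that is uniform on
$\{e\in\{-1,1\}^{\mathcal{I}}: e_{\pi(0)}=1\}$. This set contains exactly one
vector of each pair $\{e,-e\}$, and $N_te$ has the same law as $-N_te$ by
\ref{A1}. Hence, for every Borel set $B\subseteq\mathbb{R}^m$,
\begin{equation}\label{eq-key}
\begin{split}
\mathbb{P}(V_t\in B\mid\pi)
&=\frac{1}{2^{m-1}}\sum_{e:\,e_{\pi(0)}=1}\mathbb{P}(N_te\in B)\\
&=\frac{1}{2^{m}}\sum_{e\in\{-1,1\}^{\mathcal{I}}}\mathbb{P}(N_te\in B).
\end{split}
\end{equation}
The last expression does not involve $\pi$, so neither does the product of these
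column laws. Thus $V$ is independent of $\pi$.

Give row $j$ the pair
$\big(\|R_n^{-1/2}\frac1n\sum_{t}\varphi_tV_{j,t}\|^2,\,j\big)$, and let
$\mathcal{A}(V)\subseteq\mathcal{I}$ index the $m-q$ rows with the
lexicographically smallest pairs. The pair of row $\pi(i)$ is
$(\|S_i(\theta^*)\|^2,\pi(i))$, so $\theta^*\in\widehat\Theta_n$ if and only if
$\pi(0)\in\mathcal{A}(V)$. As $\pi(0)$ is uniform on $\mathcal{I}$ and
independent of $V$,
\[
\mathbb{P}\big(\theta^*\in\widehat\Theta_n\big)
=\mathbb{P}\big(\pi(0)\in\mathcal{A}(V)\big)=\frac{m-q}{m}.\qquad\Box
\]

\section{Proof of Theorem \ref{thm-star}: Star Convexity}
\label{app-star}

Write $\|v\|_{R_n}\triangleq(v^\mathrm{T}R_nv)^{1/2}$. The matrix
$K\triangleq n^{-1/2}R_n^{-1/2}[\varphi_1,\dots,\varphi_n]$ satisfies
$KK^\mathrm{T}=I$, so $\|Kx\|\le\|x\|$ for all $x\in\mathbb{R}^n$. Taking
$x_t=n^{-1/2}\alpha_{i,t}\,\varphi_t^\mathrm{T}(\theta-\theta')$ gives
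\begin{equation}\label{eq-lip}
\|S_i(\theta')-S_i(\theta)\|\,\le\,\|\theta-\theta'\|_{R_n}
\end{equation}
for all $i$, $\theta$ and $\theta'$. Also,
$S_0(\theta)=R_n^{-1/2}R_n(\hat\theta_n-\theta)$, so
$\|S_0(\theta)\|=\|\theta-\hat\theta_n\|_{R_n}$.

Now let $\theta'=\beta\theta+(1-\beta)\hat\theta_n$. The right-hand side of
\eqref{eq-lip} is then
$(1-\beta)\|S_0(\theta)\|=\|S_0(\theta)\|-\|S_0(\theta')\|$, and the triangle
inequality yields
\[
\|S_i(\theta')\|-\|S_0(\theta')\|\,\ge\,\|S_i(\theta)\|-\|S_0(\theta)\|.
\]
The labels $\pi(i)$ do not depend on the parameter, so every sum ranked above
the reference sum at $\theta$ is still ranked above it at $\theta'$. Therefore
$\mathcal{R}(\theta')\le\mathcal{R}(\theta)$. $\Box$

\end{document}
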